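# A Short Proof of the Densifying Regularity Lemma, and its Dependence on the Number of Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The densifying regularity lemma of Kouchly, Finkelshtein, Bronstein and Levie asserts that fitting an intersecting block graph (IBG) to a graph-signal in weighted Frobenius norm also fits it in cut similarity. We give a direct finite proof that consists of one completion of a square and one telescoping sum. We also show that the published statement is false when the number $D$ of signal channels is large. Our argument proves that statement, with a slightly better bound, for $D\le 2$. For general $D$ it gives a factor $\sqrt{D/2}$ in the signal term, which is optimal up to an asymptotic factor of two. The same argument gives the published constants for every $D$ under either of two other normalizations from the literature.

## 1 Introduction

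Learning on a large graph becomes cheaper when the graph is replaced by a few overlapping communities. The weak regularity lemma (Frieze & Kannan, 1999) justifies this replacement by bounding the error in cut norm. Since the cut norm is hard to optimize, Finkelshtein et al. (2024) proposed minimizing a Frobenius error instead, and showed that this controls the cut error for most choices of the rank.

Recently, Kouchly et al. (2026, Theorem 4.1) extended this approach to sparse directed graphs and added a certificate for the error. Their proof has three layers: an approximation lemma in Hilbert space, a regularity theorem for graphon-signals, and a transfer back to finite graphs. However, the proof normalizes the signal in two incompatible ways, and the resulting statement needs a correction. Related work is discussed in Appendix A.

**Our contribution.** We prove the corrected lemma directly on the matrices, using no auxiliary regularity result.

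- **A short proof.** Subtracting the mean of the residual on a block lowers the loss by an explicit amount. This identity gives the certificate, and the certificates telescope. The identity is the classical step of Frieze and Kannan. The simplification is that the graphons, the abstract lemma with its discriminant argument, and the transfer can all be dropped.
- **The correct statement.** Theorem 4.1 holds for every $D$ and contains the published theorem for $D\le2$. Corollary 4.2 gives the published constants for every $D$ under two other conventions, one of which is used inside the original proof.
- **A counterexample.** The statement as printed cannot be proved for all $D$. Proposition 4.3 refutes it and shows that our dependence on $D$ has the right order.

## 2 Basic definitions and notations

**Graph-signals.** A graph-signal $(\mathbf A,\mathbf X)$ consists of the adjacency matrix $\mathbf A\in\{0,1\}^{N\times N}$ of a directed graph with $E$ edges and a signal $\mathbf X\in[-1,1]^{N\times D}$. The columns of a signal are its *channels*. We write $[N]=\{1,\dots,N\}$, and $\mathbf 1_{\mathcal U}$ for the indicator vector of $\mathcal U\subset[N]$. We assume $0<E<N^2$, so that the weights below are defined and positive.

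**Weights.** Fix $\Gamma>0$, and $\alpha,\beta>0$ with $\alpha+\beta=1$. Set $q_{ij}=1$ on edges and $q_{ij}=\Gamma E/(N^2-E)$ on non-edges. Then $\sum_{i,j}q_{ij}=(1+\Gamma)E$.

**Frobenius loss.** For $\mathbf C\in\mathbb R^{N\times N}$ and $\mathbf P\in\mathbb R^{N\times D}$, let
$$
L(\mathbf C,\mathbf P)=\frac{\alpha}{E}\sum_{i,j}q_{ij}(a_{ij}-c_{ij})^2+\frac{\beta}{ND}\sum_{i,j}(x_{ij}-p_{ij})^2. \tag{1}
$$
This is the quantity that Kouchly et al. denote by $\|(\mathbf A,\mathbf X)-(\mathbf C,\mathbf P)\|^2_{\mathrm F;\mathbf Q_{\mathbf A},\alpha(1+\Gamma),\beta}$. Note that $L(0,0)\le\alpha+\beta=1$.

## 3 Weighted cut similarity

The following is Definitions 3.1 and 3.2 of Kouchly et al., with the normalizing constants evaluated.

**Definition 3.1.** For a matrix $\mathbf C$ and a signal $\mathbf Y$, let
$$
\sigma_\square(\mathbf A\|\mathbf C)=\frac1E\max_{\mathcal U,\mathcal V\subset[N]}\Big|\sum_{i\in\mathcal U,\,j\in\mathcal V}q_{ij}(a_{ij}-c_{ij})\Big|,
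\qquad
\|\mathbf Y\|_\square=\frac1{ND}\sum_{j=1}^D\max_{\mathcal W\subset[N]}\Big|\sum_{i\in\mathcal W}y_{ij}\Big|.
$$
The *densifying cut similarity* between $(\mathbf A,\mathbf X)$ and $(\mathbf C,\mathbf P)$ is
$$
\sigma(\mathbf C,\mathbf P)=\alpha\,\sigma_\square(\mathbf A\|\mathbf C)+\beta\,\|\mathbf X-\mathbf P\|_\square .
$$

In $\|\mathbf Y\|_\square$, each channel chooses its own set $\mathcal W$. This is the source of the dependence on $D$.

## 4 Approximations by intersecting blocks

### 4.1 Intersecting block graphs

**Definition 4.1.** A *soft affiliation model* is any set $\mathcal Q\subset\mathbb R^N$ containing all indicator vectors. A *block* is a pair
$$
(r\,\mathbf u\mathbf v^\top,\ \mathbf u\mathbf f^\top+\mathbf v\mathbf b^\top),\qquad \mathbf u,\mathbf v\in\mathcal Q,\quad r\in\mathbb R,\quad \mathbf f,\mathbf b\in\mathbb R^D .
$$
The set $[\mathcal Q]_k$ of *rank-$k$ IBGs* consists of the linear combinations of $k$ blocks.

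Fix $\mathcal Q$ and $\delta>0$, and put
$$
\lambda_k=\inf_{[\mathcal Q]_k}L,\qquad \eta_k=(1+\delta)\lambda_k .
$$
Zero is a block, so $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. We call $(\mathbf C^*,\mathbf P^*)\in[\mathcal Q]_m$ a *near-minimizer of rank $m$* if $L(\mathbf C^*,\mathbf P^*)\le\eta_m$.

### 4.2 The densifying regularity lemma

Let $K\in\mathbb N$ and $R\ge1$ with $K/R\in\mathbb N$. The theorem of Kouchly et al. makes three claims.

**(I)** For every $m$, every near-minimizer of rank $m$ satisfies
$$
\sigma(\mathbf C^*,\mathbf P^*)\le\big(\sqrt{\alpha(1+\Gamma)}+\sqrt\beta\big)\sqrt{\eta_m-\tfrac{\eta_{m+1}}{1+\delta}} .
$$

**(II)** For $m$ uniform in $[K]$, with probability at least $1-1/R$,
$$
\eta_m-\tfrac{\eta_{m+1}}{1+\delta}\le\delta+\tfrac{R(1+\delta)}K .
$$

**(III)** With probability at least $1-1/R$, every near-minimizer of rank $m$ satisfies
$$
\sigma(\mathbf C^*,\mathbf P^*)\le\sqrt{2+\Gamma}\,\sqrt{\delta+\tfrac{R(1+\delta)}K}.
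$$

Our version lets the certificate compare rank $m$ with rank $m+\ell$. The published claims concern $\ell=1$.

**Theorem 4.1.** *Let $K,\ell\in\mathbb N$ and $R\ge1$, and put*
$$
\kappa=\max\Big\{1,\sqrt{\tfrac{D}{2\ell}}\Big\},\qquad \Delta_m=\eta_m-\frac{\eta_{m+\ell}}{1+\delta}.
$$

1. *For every $m\in\mathbb N$, every near-minimizer of rank $m$ satisfies*
$$
\sigma(\mathbf C^*,\mathbf P^*)\le\big(\sqrt{\alpha(1+\Gamma)}+\kappa\sqrt\beta\big)\sqrt{\Delta_m}. \tag{2}
$$
2. *If $m$ is uniform in $[K]$, then $\Delta_m\le\delta+\ell R/K$ with probability at least $1-1/R$. In this event, every near-minimizer of rank $m$ satisfies*
$$
\sigma(\mathbf C^*,\mathbf P^*)\le\sqrt{1+\Gamma+\kappa^2}\,\sqrt{\delta+\frac{\ell R}{K}}. \tag{3}
$$

The proof is in Appendix B.1. It does not need $K/R$ to be an integer, and it removes the factor $1+\delta$ from (II) and (III). The choice $\ell=\lceil D/2\rceil$ gives $\kappa=1$, so the published prefactors are valid for every $D$ if the certificate looks $\lceil D/2\rceil$ ranks ahead. In all cases the bound (3) is independent of the size and the sparsity of the graph.

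**Corollary 4.2.** *Claim (II) holds for every $D$. All three claims (I)–(III) hold in each of the following settings.*

- *(a) $D\le2$.*
- *(b) $D$ is arbitrary, and the signal cut norm uses one set for all channels, as in Rauchwerger & Levie (2025):*
$$
\|\mathbf Y\|'_\square=\frac1{ND}\max_{\mathcal W\subset[N]}\sum_{j=1}^D\Big|\sum_{i\in\mathcal W}y_{ij}\Big|.
$$
- *(c) $D$ is arbitrary, and the coefficient $\beta/(ND)$ in (1) is replaced by $\beta/N$, as in Finkelshtein et al. (2024). For (II) and (III), the signal is assumed to have norm at most one in this convention: $\frac1N\sum_{i,j}x_{ij}^2\le1$.*

The proof is in Appendix B.2.

### 4.3 The dependence on the number of channels

**Proposition 4.3.** *For every $D\ge2$ there is a graph-signal with $D$ channels that has the following properties for all $\mathcal Q,\alpha,\beta,\Gamma,\delta,\ell$.*

1. *For $1\le m\le D/2$, we have $\Delta_m\le\beta(\delta+2\ell/D)$, and some exact minimizer of $L$ on $[\mathcal Q]_m$ has*
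$$
\sigma(\mathbf C^*,\mathbf P^*)=\frac\beta2\Big(1-\frac{2m}D\Big).
$$
2. *For every $k$, every $(\mathbf C,\mathbf P)\in[\mathcal Q]_k$ has $\sigma(\mathbf C,\mathbf P)\ge\frac\beta8\big(1-36^k/D\big)$.*

The proof is in Appendix C. We record three consequences.

**Claims (I) and (III) are false as printed.** Take
$$
\alpha=\beta=\tfrac12,\quad \Gamma=1,\quad R=2,\quad K=256,\quad \delta=\tfrac1{256},\quad D=4096,\quad \ell=1 .
$$
For every $m\in[K]$, the minimizer in Item 1 has $\sigma\ge7/32>0.21$. The right-hand side of (I) is less than $0.09$, and that of (III) is less than $0.19$.

**The factor $\kappa$ has the right order.** Take $m=1$ in Item 1 and let $\alpha,\delta\to0$. Any constant depending only on $D$ and $\ell$ that can replace $\kappa$ in (2) must be at least
$$
\frac12\Big(1-\frac2D\Big)\sqrt{\frac D{2\ell}} .
$$
For $\ell=1$ this exceeds $1$ whenever $D\ge12$. We do not determine the smallest $D$ at which (I) fails, which therefore lies between $3$ and $12$.

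**Changing the loss alone cannot restore (III).** By Item 2, no fitting method achieves arbitrarily small cut similarity, for all signals with entries in $[-1,1]$, with a rank independent of $D$.

## 5 Conclusion

The densifying regularity lemma follows from a single least-squares update and a telescoping sum. The graph term is controlled exactly as published. The signal term needs a correction because a block carries only two node sets, whereas the signal cut norm tests $D$ of them. The guarantee remains free of $N$ and $E$, but it must depend on $D$ unless the normalization is changed.

## Appendix A. Related work

**Weak regularity.** Lowering the Frobenius error by subtracting a constant on a block is due to Frieze & Kannan (1999). Comparing the best $k$-term errors for successive $k$ is due to Lovász & Szegedy (2007). Trevisan et al. (2009) formulate weak regularity for arbitrary test functions on a finite domain. Bodwin & Le (2025) give an exposition by projections, including tests made of several blocks, which our parameter $\ell$ also allows. These works produce some good approximant, whereas the present theorem concerns every near-minimizer.

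**Intersecting communities and blocks.** Near-minimizers of random rank were introduced by Finkelshtein et al. (2024). The densifying weights, the IBG model and the certificate are due to Kouchly et al. (2026), whose proof is the only earlier one that we know. Their Lemma D.2 derives the certificate from the discriminant of a quadratic and counts the good ranks by contradiction. Their Theorem D.3 applies this to graphon-signals, and the result is then transferred to graphs. Our proof rests on the same decrease in loss, carried out on finite sums.

**Signal normalization.** The inner product in Appendix C of Kouchly et al. averages over the channels, in agreement with (1). The proof of their Theorem D.3 sums over the channels instead. The final reduction then bounds the signal norm by one, which requires the average. Corollary 4.2(c) is the consistent version with the sum. Rauchwerger & Levie (2025) compare the two signal cut norms used here and show that they agree up to a factor of $D$.

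## Appendix B. Proof of the densifying regularity lemma

### B.1 Proof of Theorem 4.1

Regard a matrix-signal pair as one list of entries, indexed by $z$. Give the matrix entry $(i,j)$ the weight $w_z=\alpha q_{ij}/E$, and give each signal entry the weight $w_z=\beta/(ND)$. The matrix entries have total weight $\alpha(1+\Gamma)$, and each channel has total weight $\beta/D$.

Let $g=(\mathbf C^*,\mathbf P^*)$ be a near-minimizer of rank $m$, and let $\rho=(\mathbf A,\mathbf X)-g$. Then $L(g)=\sum_z w_z\rho_z^2\le\eta_m$.

**The update.** For $s\in[\mathcal Q]_\ell$, put $\tau=\sum_z w_z\rho_zs_z$ and $\mu=\sum_z w_zs_z^2$. If $s\neq0$, then $g+\frac\tau\mu s\in[\mathcal Q]_{m+\ell}$, so
$$
\lambda_{m+\ell}\le\sum_z w_z\Big(\rho_z-\frac\tau\mu s_z\Big)^2=L(g)-\frac{\tau^2}\mu\le\eta_m-\frac{\tau^2}\mu .
$$
Since $\Delta_m=\eta_m-\lambda_{m+\ell}\ge0$, we obtain, for $s=0$ as well,
$$
|\tau|\le\sqrt{\mu\,\Delta_m}. \tag{4}
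$$

**The graph.** Take $s=(\mathbf 1_{\mathcal U}\mathbf 1_{\mathcal V}^\top,0)$, where $\mathcal U,\mathcal V$ attain the maximum in $\sigma_\square(\mathbf A\|\mathbf C^*)$. Then $|\tau|=\alpha\sigma_\square(\mathbf A\|\mathbf C^*)$ and $\mu\le\alpha(1+\Gamma)$. By (4),
$$
\alpha\,\sigma_\square(\mathbf A\|\mathbf C^*)\le\sqrt{\alpha(1+\Gamma)\Delta_m}. \tag{5}
$$

**The signal.** Let $\mathbf Y=\mathbf X-\mathbf P^*$ and $d=\min\{D,2\ell\}$, so that $\kappa^2=D/d$. For each channel $j$, choose a set $\mathcal W_j$ and a sign $\epsilon_j$ maximizing $\epsilon_j\sum_{i\in\mathcal W_j}y_{ij}$. Take $s=(0,\mathbf Z)$, where column $j$ of $\mathbf Z$ is $\epsilon_j\mathbf 1_{\mathcal W_j}$ for the $d$ channels with the largest maxima, and is zero otherwise. One block supplies two such columns, through $\mathbf u\mathbf f^\top$ and $\mathbf v\mathbf b^\top$, so $s\in[\mathcal Q]_\ell$. Here $\tau\ge\frac dD\beta\|\mathbf Y\|_\square$ and $\mu\le\frac dD\beta$. By (4),
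$$
\beta\|\mathbf Y\|_\square\le\kappa\sqrt{\beta\Delta_m}. \tag{6}
$$
Adding (5) and (6) proves Item 1.

**The random rank.** The differences $\lambda_m-\lambda_{m+\ell}$ are nonnegative, and
$$
\sum_{m=1}^K(\lambda_m-\lambda_{m+\ell})=\sum_{i=1}^{\ell}(\lambda_i-\lambda_{K+i})\le\ell .
$$
Hence at most $K/R$ of them exceed $\ell R/K$. For every other $m\in[K]$,
$$
\Delta_m=\delta\lambda_m+(\lambda_m-\lambda_{m+\ell})\le\delta+\ell R/K .
$$
Finally, $\sqrt{\alpha(1+\Gamma)}+\kappa\sqrt\beta\le\sqrt{1+\Gamma+\kappa^2}$ by Cauchy–Schwarz and $\alpha+\beta=1$. So (2) gives (3). ∎

### B.2 Proof of Corollary 4.2

Take $\ell=1$. Claim (II) follows from Item 2 of Theorem 4.1. In setting (a) we have $\kappa=1$, so (I) and (III) follow as well. In settings (b) and (c), it suffices to prove (6) with $\kappa=1$, since the other steps are unchanged.

For (b), take $s=(0,\mathbf 1_{\mathcal W}\mathbf f^\top)$, where $\mathcal W$ attains $\|\mathbf Y\|'_\square$ and $f_j=\pm1$ is the sign of $\sum_{i\in\mathcal W}y_{ij}$. Then $\tau=\beta\|\mathbf Y\|'_\square$ and $\mu\le\beta$, and (4) gives the bound.

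For (c), each signal entry has weight $\beta/N$. Let $s$ equal $\epsilon_j\mathbf 1_{\mathcal W_j}$ in a channel $j$ with the largest maximum, and zero elsewhere. Then $\tau\ge\beta\|\mathbf Y\|_\square$ and $\mu\le\beta$, and (4) again gives the bound. The assumption on $\mathbf X$ ensures $L(0,0)\le1$, as the last step of Appendix B.1 requires. ∎

## Appendix C. Proof of the lower bounds

We prove Proposition 4.3. Let $N\ge D$ be a power of two, and let $\mathbf h_1,\dots,\mathbf h_D$ be the first $D$ columns of the Sylvester–Hadamard matrix of order $N$. These are pairwise orthogonal vectors in $\{\pm1\}^N$, and $\mathbf h_1$ is the all-ones vector. For $j\ge2$, the vector $\mathbf u_j=(\mathbf h_1+\mathbf h_j)/2$ is the indicator of a set of $N/2$ nodes. Put
$$
\mathbf X=(\mathbf h_1,\dots,\mathbf h_D),\qquad \mathbf A=\mathbf u_2(\mathbf h_1-\mathbf u_2)^\top .
$$
Thus $\mathbf A$ is a directed complete bipartite graph. For any $(\mathbf C,\mathbf P)\in[\mathcal Q]_k$, the columns $\mathbf p_j$ of $\mathbf P$ lie in a subspace $S\subset\mathbb R^N$ of dimension at most $2k$.

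**Item 1.** Let $\Pi$ be the orthogonal projection onto $S$. Since the vectors $\mathbf h_j/\sqrt N$ are orthonormal, $\sum_j\|\Pi\mathbf h_j\|_2^2\le N\operatorname{tr}\Pi\le2kN$. Hence $\sum_j\|\mathbf h_j-\mathbf p_j\|_2^2\ge(D-2k)N$, and
$$
\lambda_k\ge\beta(1-2k/D)\qquad\text{for every }k. \tag{7}
$$

For $m\le D/2$, let $\mathbf C^*=\mathbf A$, and let $\mathbf P^*$ agree with $\mathbf X$ in the first $2m$ columns and vanish in the others. This pair belongs to $[\mathcal Q]_m$. Indeed, use the indicators $\mathbf u_2$ and $\mathbf h_1-\mathbf u_2$ in the first block, with $r=1$. Use $\mathbf u_3,\dots,\mathbf u_{2m}$ in pairs in the other blocks, with $r=0$. The span of these indicators contains $\mathbf h_1,\dots,\mathbf h_{2m}$.

The loss of this pair is $\beta(1-2m/D)$, so it is an exact minimizer by (7). Applying (7) with $k=m+\ell$ gives $\Delta_m\le\beta(\delta+2\ell/D)$. The residual consists of $D-2m$ columns $\mathbf h_j$ with $j\ge2$, and each has largest absolute subset sum $N/2$. Therefore $\sigma(\mathbf C^*,\mathbf P^*)=\frac\beta2(1-2m/D)$.

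**Item 2.** We use the standard volume bound for packings, in the norm $\|\mathbf y\|=\frac1N\sum_i|y_i|$. In this norm $\|\mathbf h_j\|=1$, and $\|\mathbf h_i-\mathbf h_j\|=1$ for $i\ne j$.

Call a channel $j$ *close* if $\|\mathbf h_j-\mathbf p_j\|<1/4$. The vectors $\mathbf p_j$ of the close channels have norm less than $5/4$ and are more than $1/2$ apart. The balls of radius $1/4$ around them in $S$ are therefore disjoint, and they lie in the ball of radius $3/2$ around the origin. Comparing volumes shows that at most $6^{\dim S}\le36^k$ channels are close.

Taking either the positive or the negative entries of a vector $\mathbf y$ gives $\frac1N\max_{\mathcal W}|\sum_{i\in\mathcal W}y_i|\ge\|\mathbf y\|/2$. So each channel that is not close contributes at least $1/(8D)$ to $\|\mathbf X-\mathbf P\|_\square$. It follows that $\sigma(\mathbf C,\mathbf P)\ge\frac\beta8(1-36^k/D)$. ∎
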